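\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trunc}[1]{\lfloor #1\rfloor}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\eins}{\mathbf{1}}

\begin{document}

\title{\Large When Is an Invariance Principle Enough for Sequential Cross-Validation? Lower Bounds and Counterexamples for Stationary Martingale Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
The functional limit theory of sequential cross-validation was developed for strongly mixing martingale difference errors with eight moments. We ask whether an invariance principle for the errors can replace these conditions. For stationary ergodic martingale differences and a smooth positive kernel, this reduces to the question whether the martingale invariance principle has a converse, that is, whether it forces a finite variance.

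We prove the converse for errors that have a moment of some order $p>1$, and for errors that are strongly mixing at any rate. In both cases it suffices that the partial sums divided by $\sqrt n$ are tight. We also bound the probability mass that must escape to infinity from these normed sums when the variance is infinite. Its infimum over stationary ergodic martingale differences in $L_p$ is asymptotic to $1/\log_2(1/(p-1))$ as $p\downarrow1$.

At $p=1$ the converse fails. For every nondecreasing $\psi(x)=x^{o(1)}$ we construct stationary ergodic martingale differences with $E|\epsilon_0|\psi(|\epsilon_0|)<\infty$ and infinite variance which satisfy Donsker's invariance principle with the usual norming. For these errors the normed cross-validation criterion diverges. If the kernel is strictly decreasing, the largest bandwidth of a finite grid is selected with probability tending to one, under every local alternative of the model.
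}

\section{INTRODUCTION}

A kernel smoother that predicts each observation from its predecessors can serve as a detector of changes in the mean. Steland (2010) proposed to tune its bandwidth by sequential cross-validation, and Steland (2012) studied the weak limits of the criterion and of the selected bandwidth. Two sets of conditions appear in the latter article. Theorem 4.1(i), on the quadratic part of the criterion, asks only for stationary martingale difference errors that satisfy an invariance principle. Theorem 4.3 and Corollary 4.1, on the full criterion and the selector, ask for eight moments and a polynomial rate of $\alpha$-mixing. We study how far the second set of conditions can be relaxed towards the first.

The answer depends on a question about martingales. Stationary ergodic martingale differences with finite variance satisfy the central limit theorem (Billingsley, 1961; Ibragimov, 1963) and the invariance principle (Billingsley, 1968). For independent summands, it is classical that tightness of the partial sums divided by $\sqrt n$ implies a finite variance. Is the same true of martingale differences?

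The converse results known to us require additional control of large values. If the normed sums are bounded in $L_1$, then the variance is finite by the weak square function inequality of Burkholder (1966); see Esseen and Janson (1985) for results on bounded moments of normed sums. The necessary conditions of Rootz\'en (1977) and G\"anssler and H\"ausler (1979) for martingale arrays involve the large increments or their compensators. So do the theorems of Jakubowski, M\'emin and Pag\`es (1989) and Kurtz and Protter (1991) on the convergence of It\^o integrals. S{\o}jmark and Wunderlich (2023, Example 3.1) show that such a condition is needed in general, by constructing martingales that tend uniformly to zero and have exploding integrals. Their martingales may be chosen afresh for each index. Here all processes must be rescalings of one stationary sequence. We shall see that this restriction excludes the phenomenon in $L_p$ for every $p>1$, but not in $L_1$.

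Our setup is that of Steland (2012), with the known in-control mean subtracted. We observe
\begin{equation}\label{model}
Y_n=\delta(n/T)/\sqrt T+\epsilon_n,\qquad n=1,\dots,T,
\end{equation}
where $\delta$ is bounded and piecewise Lipschitz. Throughout, an \emph{error sequence} is a strictly stationary, ergodic, integrable sequence $\{\epsilon_t:t\in\Z\}$ with $E(\epsilon_t\mid\calF_{t-1})=0$, where $\calF_t=\sigma(\epsilon_i:i\le t)$. Its partial sums are given by $M_0=0$ and $M_t-M_{t-1}=\epsilon_t$, $t\in\Z$. It satisfies the \emph{invariance principle} if
\begin{equation}\label{IP}
T^{-1/2}M_{\trunc{Tu}}\Rightarrow\sigma B(u)\qquad\text{in }D([0,1];\R)
\end{equation}
for some $\sigma\in(0,\infty)$ and a standard Brownian motion $B$. Its \emph{escaping mass} is
\[
\pi(\epsilon)=\lim_{A\to\infty}\limsup_{n\to\infty}P(|M_n|>A\sqrt n).
\]
Thus $\pi(\epsilon)=0$ if and only if $\{M_n/\sqrt n\}$ is tight.

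For error sequences with infinite variance we prove the lower bounds
\[
\pi(\epsilon)\ge\frac1{31+\log_2\frac p{p-1}}\quad\text{if }E|\epsilon_0|^p<\infty,\ 1<p<2,
\qquad\quad
\pi(\epsilon)\ge\frac1{34}\quad\text{under $\alpha$-mixing}.
\]
We show by examples that the first bound is asymptotically exact as $p\downarrow1$, including its leading constant. We also show that \eqref{IP} is compatible with infinite variance under any moment condition of the form $E|\epsilon_0|^{1+o(1)}<\infty$. Consequently, given \eqref{IP} and a smooth kernel, the limit theorem for the cross-validation criterion needs only $1+\varepsilon$ moments without mixing, or mixing without a rate and without further moments. The two conditions cannot both be dropped.

The lower bounds use the convexity argument behind Tanaka's formula, chaining, and the covering proof of the Hardy--Littlewood maximal inequality. The examples use two known devices: a drift paid for by rare large jumps, as in S{\o}jmark and Wunderlich (2023), and the superposition of components on widely separated scales, as in Durieu and Voln\'y (2008). We iterate the first device infinitely often and randomize the scales, so that no deterministic sample size is likely to reveal the jumps.

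Section~\ref{sec:cv} describes the procedure. Section~\ref{sec:prelim} collects the facts we use and gives a criterion for finite variance. Section~\ref{sec:theory} contains the reduction to the variance and the lower bounds. The examples are constructed in Section~\ref{sec:examples}.

\section{SEQUENTIAL CROSS-VALIDATION}\label{sec:cv}

Fix $0<\gamma<s_0<1$ and a finite grid $\Xi\subset(0,\infty)$. We assume throughout that
\begin{equation}\label{kernel}
K\text{ is positive and twice continuously differentiable on }[0,\infty).
\end{equation}
This is more smoothness than the Lipschitz condition of Steland (2012), and it covers the exponential and Gaussian kernels. For the bandwidth $h=T/\xi$, $\xi\in\Xi$, the prediction of $Y_i$ is
\[
\widehat m_{h,-i}=\sum_{j=\trunc{T\gamma}}^{i-1}K((i-j)/h)Y_j\Big/\sum_{j=\trunc{T\gamma}}^{i-1}K((i-j)/h).
\]
Up to a term that does not depend on $h$, the cross-validation criterion at time $s\in[s_0,1]$ is $C_{T,s}(h)=L_T(s)+Q_T(s)$, where
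\[
L_T(s)=-\frac2T\sum_{i=\trunc{Ts_0}}^{\trunc{Ts}}Y_i\widehat m_{h,-i},\qquad
Q_T(s)=\frac1T\sum_{i=\trunc{Ts_0}}^{\trunc{Ts}}\widehat m_{h,-i}^2 .
\]
The selector $\xi_T^*(s)$ is the smallest minimizer of $\xi\mapsto C_{T,s}(T/\xi)$ on $\Xi$.

To describe the limit, put $B_\delta^\sigma(u)=\int_0^u\delta(v)\,dv+\sigma B(u)$ and
\begin{gather}
N_\xi(u)=\int_0^{u-\gamma}K(\xi z)\,dz,\qquad
I_\xi(u)=\frac1{N_\xi(u)}\int_\gamma^uK(\xi(u-v))\,dB_\delta^\sigma(v),\notag\\
\calC_\xi(s)=-2\int_{s_0}^sI_\xi(u)\,dB_\delta^\sigma(u)+\int_{s_0}^sI_\xi(u)^2\,du.\label{limit}
\end{gather}

\begin{remark}
Formula \eqref{limit} differs from the limit stated in Steland (2012), where the integrals start at $0$ and $Q_T$ is treated as being of order $T^{-2}$. Since $\widehat m_{h,-i}$ is of order $T^{-1/2}$, the term $Q_T$ is of order $T^{-1}$ and must be kept. Our divergence result does not depend on this correction, as it holds for $TL_T$ alone.
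\end{remark}

\section{PRELIMINARIES AND A CRITERION FOR FINITE VARIANCE}\label{sec:prelim}

An error sequence with $0<E\epsilon_0^2<\infty$ satisfies \eqref{IP} with $\sigma^2=E\epsilon_0^2$ (Billingsley, 1968, Theorem 23.1). By von Bahr and Esseen (1965), every error sequence satisfies
\begin{equation}\label{vBE}
E|M_n|^p\le2nE|\epsilon_0|^p,\qquad1\le p\le2.
\end{equation}
By the ergodic theorem, $N^{-1}\max_{0\le n\le N}|M_n|\to0$ a.s. These variables are dominated by the uniformly integrable averages $N^{-1}\sum_{t=1}^N|\epsilon_t|$, so
\begin{equation}\label{maxerg}
E\max_{0\le n\le N}|M_n|=o(N).
\end{equation}
The sequence is $\alpha$-mixing if $\alpha(n)\to0$, where $\alpha(n)$ is the supremum of $|P(G\cap G')-P(G)P(G')|$ over $G\in\calF_0$ and $G'\in\sigma(\epsilon_i:i\ge n)$.

Define the \emph{speed} of an integrable sequence $\mu=\{\mu_t:t\ge0\}$ by
\[
v(\mu)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^NE|\mu_t-\mu_{t-1}|.
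\]
The speed is subadditive. The \emph{frequency} of events $G_t$, $t\ge0$, is $\liminf_NN^{-1}\sum_{t<N}P(G_t)$. A sequence has \emph{mesh} $n$ if it is constant on each block $[in,(i+1)n)$. Meshes will be powers of two, so a sequence with a given mesh has every smaller one too. Write $[x]_y=\max(-y,\min(x,y))$. Then
\begin{equation}\label{clip}
v([\mu]_y)\le2y/n\qquad\text{if $\mu$ has mesh $n$.}
\end{equation}

The following lemma says that the variance is finite if the partial sums can often be followed within distance $y$ at speed $O(1/y)$.

\begin{lemma}\label{lem:track}
Let $\{\epsilon_t\}$ be an error sequence and $c,C\in(0,\infty)$. Suppose that for arbitrarily large $y$ there is an integrable $\calF_t$-adapted sequence $\mu$ such that $v(\mu)\le C/y$ and the events $\{|M_t-\mu_t|\le y\}$ have frequency at least $c$. Then $E\epsilon_0^2<\infty$.
\end{lemma}

\begin{proof}
Let $\varphi(x)=x^2$ for $|x|\le4y$ and $\varphi(x)=8y|x|-16y^2$ otherwise. This function is convex and $|\varphi'|\le8y$. Put $X_t=M_t-\mu_t$ and $\Gamma_t=\epsilon_t^2\,\eins\{|X_{t-1}|\le3y,\ |\epsilon_t|\le y\}$. Then
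\[
\varphi(X_t)\ge\varphi(X_{t-1})+\varphi'(X_{t-1})\epsilon_t+\Gamma_t-8y|\mu_t-\mu_{t-1}|.
\]
The second term on the right has mean zero. Moreover,
\[
E\varphi(X_N)\le8y\Big(E|M_N|+E|\mu_0|+\sum_{t=1}^NE|\mu_t-\mu_{t-1}|\Big).
\]
Summing over $t$ and using \eqref{maxerg}, we obtain
\begin{equation}\label{tanaka}
\limsup_{N\to\infty}\frac1N\sum_{t=1}^NE\Gamma_t\le16y\,v(\mu)\le16C.
\end{equation}

Suppose $E\epsilon_0^2=\infty$, and put $V=64C/c$. By the ergodic theorem there is $\ell$, not depending on $y$, such that $P(\sum_{i=1}^\ell\epsilon_i^2<\ell V)\le c/4$. Let $G_t$ be the event that
\[
|X_t|\le y,\qquad\sum_{i=1}^\ell\epsilon_{t+i}^2\ge\ell V,\qquad
\sum_{i=1}^\ell|\epsilon_{t+i}|\le y,\qquad\sum_{i=1}^\ell|\mu_{t+i}-\mu_{t+i-1}|\le y.
\]
By Markov's inequality, the frequency of these events is at least
\[
c-c/4-P\Big(\sum_{i=1}^\ell|\epsilon_i|>y\Big)-\ell C/y^2,
\]
which exceeds $c/2$ for large $y$. On $G_t$ we have $\sum_{i=1}^\ell\Gamma_{t+i}\ge\ell V$. Hence the left side of \eqref{tanaka} is at least $Vc/2=32C$, a contradiction.
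\end{proof}

\section{ASYMPTOTIC THEORY WITHOUT A VARIANCE ASSUMPTION}\label{sec:theory}

\subsection{The Criterion and the Error Variance}

We first show that, given the invariance principle, the variance decides the behavior of the procedure. The summation by parts used below is familiar from unit root theory, cf.\ Phillips (1987).

\begin{theorem}\label{th:cv}
Assume \eqref{model} and \eqref{kernel}, and let $\{\epsilon_t\}$ be an error sequence satisfying \eqref{IP}.
\begin{itemize}
\item[(i)] If $E\epsilon_0^2<\infty$, then $TC_{T,s}(T/\xi)\Rightarrow\calC_\xi(s)$ in $D([s_0,1];\R)$, jointly in $\xi\in\Xi$.
\item[(ii)] If $E\epsilon_0^2=\infty$, then $TL_T(s)$ and $TC_{T,s}(T/\xi)$ tend to $+\infty$ in probability, for all $s\in(s_0,1]$ and $\xi\in\Xi$. If, in addition, $K$ is strictly decreasing, then for every $s_1\in(s_0,1]$
\[
P\big(\xi_T^*(s)=\min\Xi\text{ for all }s\in[s_1,1]\big)\to1.
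\]
\item[(iii)] If $K$ is strictly decreasing, $|\Xi|\ge2$ and $s\in(s_0,1]$, then with positive probability $\min\Xi$ does not minimize $\xi\mapsto\calC_\xi(s)$ on $\Xi$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $n_\gamma=\trunc{T\gamma}$, $k_l=K(\xi l/T)$ and
\[
x_i=\frac1{\sqrt T}\sum_{j=n_\gamma}^iY_j,\qquad
N_i=\frac1T\sum_{l=1}^{i-n_\gamma}k_l,\qquad
H_i=\sum_{j=n_\gamma}^{i-1}(k_{i-j}-k_{i-j-1})x_j.
\]
Summation by parts gives $\sqrt T\,\widehat m_{h,-i}=(K(0)x_{i-1}+H_i)/N_i$. Also $2x_{i-1}(x_i-x_{i-1})=x_i^2-x_{i-1}^2-Y_i^2/T$. With sums over $\trunc{Ts_0}\le i\le\trunc{Ts}$, it follows that
\begin{equation}\label{decomp}
TL_T(s)=V_{T,\xi}(s)-\sum_i\frac{K(0)(x_i^2-x_{i-1}^2)+2H_i(x_i-x_{i-1})}{N_i},
\qquad V_{T,\xi}(s)=\frac{K(0)}T\sum_i\frac{Y_i^2}{N_i}.
\end{equation}

Suppose for the moment that the data are deterministic and that $x_{\trunc{Tu}}\to x(u)$ uniformly on $[\gamma,1]$, with $x$ continuous. Put $H(u)=\xi\int_\gamma^uK'(\xi(u-v))x(v)\,dv$. We have $T(N_{i+1}-N_i)=k_{i+1-n_\gamma}$ and
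\[
H_{i+1}-H_i=(k_1-k_0)x_i+\sum_{j=n_\gamma}^{i-1}(k_{i-j+1}-2k_{i-j}+k_{i-j-1})x_j.
\]
By \eqref{kernel}, for $i=\trunc{Tu}$ the quantities $H_i$, $T(H_{i+1}-H_i)$, $N_i$ and $T(N_{i+1}-N_i)$ converge uniformly to $H$, $H'$, $N_\xi$ and $N_\xi'$. The function $N_\xi$ is bounded away from zero on $[s_0,1]$. A second summation by parts now shows that $TC_{T,s}(T/\xi)-V_{T,\xi}(s)$ converges, uniformly in $s$, to
\[
\Phi_\xi(x;s)=-\int_{s_0}^s\frac{K(0)\,d(x^2)+2H\,dx}{N_\xi}+\int_{s_0}^s\Big(\frac{K(0)x+H}{N_\xi}\Big)^2du.
\]
The first integral is defined by integration by parts, and the second is the limit of $TQ_T(s)$.

By \eqref{IP} and the extended continuous mapping theorem, the same limits hold weakly for the random data, jointly in $\xi$, with $x=B_\delta^\sigma-B_\delta^\sigma(\gamma)$. For this path, $(K(0)x+H)/N_\xi=I_\xi$ and $d(x^2)=2x\,dx+\sigma^2du$. Therefore
\begin{equation}\label{centred}
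TC_{T,s}(T/\xi)-V_{T,\xi}(s)\Rightarrow\Phi_\xi(x;s)=\calC_\xi(s)-\sigma^2K(0)\int_{s_0}^s\frac{du}{N_\xi(u)}.
\end{equation}

(i) Here $\sigma^2=E\epsilon_0^2$. By the ergodic theorem, $V_{T,\xi}(s)\to\sigma^2K(0)\int_{s_0}^sdu/N_\xi(u)$ uniformly in $s$, a.s.

(ii) By stationarity and the ergodic theorem, $T^{-1}\sum_iY_i^2\to\infty$ in probability for $s>s_0$. Thus $V_{T,\xi}(s)\to\infty$, while $TL_T-V_{T,\xi}$ and $TQ_T$ converge weakly. Let $K$ be strictly decreasing and $\xi<\xi'$. Then $1/N_{\xi'}-1/N_\xi$ has a positive minimum on $[s_0,1]$. Hence $\inf_{s\ge s_1}(V_{T,\xi'}(s)-V_{T,\xi}(s))\to\infty$ in probability, and \eqref{centred} gives the claim on $\xi_T^*$.

(iii) Let $x^{(e)}$ vanish up to time $s-e$, rise linearly to $1$ at time $s$, and then stay constant. As $e\downarrow0$, we have $\Phi_\xi(x^{(e)};s)\to-K(0)/N_\xi(s)$, which is strictly decreasing in $\xi$. The functional $\Phi_\xi(\cdot\,;s)$ is continuous in the supremum norm and homogeneous of degree two. So for $\xi<\xi'$, the difference $\Phi_\xi-\Phi_{\xi'}$ exceeds any given constant on a nonempty open set of continuous paths with $x(\gamma)=0$. Such a set has positive probability, and the identity in \eqref{centred} completes the proof.
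\end{proof}

\subsection{A Lower Bound Under a Moment Condition}

We now study when case (ii) can be excluded. For integers $t,j\ge0$ let $t(j)=2^j\trunc{t/2^j}$. The sequence $M_{t(j)}$ is adapted and has mesh $2^j$. For large $j$ it is slow, but far from $M_t$. The next lemma corrects it at a small cost in speed. The correction passes through an unbounded number of scales, so a union bound over these scales would be useless. Taking medians across scales overcomes this.

By a median we always mean the lower median. If more than half of a list of numbers lie in an interval, then so does their median.

\begin{lemma}\label{lem:chain}
Let $\beta>\pi(\epsilon)$ and let $r\ge1$ be an integer. There are constants $A,C$ such that the following holds for every integer $D\ge2$. For some integer $d\in[D,2D)$ there is a bounded adapted sequence $\varrho$ with $v(\varrho)\le C2^{-d/2}$ such that, with $j=d+2^rD$, the events
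\[
G_t=\big\{|M_t-M_{t(j)}|\le A2^{j/2},\ \ |M_t-M_{t(j)}-\varrho_t|\le A2^{d/2}\big\}
\]
have frequency at least $1-(30+r)\beta$.
\end{lemma}

\begin{proof}
Choose $A\ge1$ with $P(|M_n|>A\sqrt n)\le\beta$ for all $n\ge0$. Call an index $i$ \emph{bad at time $t$} if $|M_t-M_{t(i)}|>A2^{i/2}$. This has probability at most $\beta$. Define $b_0=0$ and $b_{k+1}=\trunc{5b_k/4}+1$, so that
\begin{equation}\label{bk}
b_{k+1}-b_k\ge b_{k+1}/5,\qquad b_{k+2}\le\tfrac{25}{16}b_k+\tfrac94.
\end{equation}
Let $m$ be the first index with $b_m\ge D$. Then $b_{m+1}\le2D$.

\emph{Choice of $d$.} For $d\in[D,2D)$ consider the integer intervals $J_k=[d+b_k,d+b_{k+1})$, $0\le k\le m$. They lie in $[D,4D)$. Call $d$ \emph{spoiled at time $t$} if at least half of the indices in some $J_k$ are bad. By \eqref{bk}, at least one tenth of the indices in $[d,d+b_{k+1})$ are then bad. Select such an interval for the smallest spoiled $d$, then for the smallest spoiled $d$ not yet covered, and so on. The selected intervals are disjoint and cover all spoiled $d$. Hence the number of spoiled $d$ is at most ten times the number of bad indices in $[D,4D)$, and
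\[
\sum_{d=D}^{2D-1}P(d\text{ is spoiled at time }t)\le30\beta D.
\]
By stationarity, each summand is periodic in $t$. Fix a $d$ for which its average over $t$ is at most $30\beta$.

\emph{Construction of $\varrho$.} For $0\le k\le m$ let $\mu_t^k$ be the median of $\{M_{t(i)}:i\in J_k\}$. For $1\le i\le r$ let $\mu_t^{m+i}=M_{t(d+2^iD)}$. Thus $\mu_t^0=M_{t(d)}$ and $\mu_t^{m+r}=M_{t(j)}$. Put
\begin{align*}
y_k&=2A\,2^{(d+b_{k+2})/2},&n_k&=2^{d+b_k},&&0\le k<m,\\
y_{m+i}&=2A\,2^{(d+2^{i+1}D)/2},&n_{m+i}&=2^{d+2^iD},&&0\le i<r,
\end{align*}
and define
\[
\varrho=\sum_{k=0}^{m+r-1}[\mu^k-\mu^{k+1}]_{y_k}.
\]
The $k$th difference has mesh $n_k$. By \eqref{clip} and \eqref{bk},
\[
v(\varrho)\le4A\,2^{-d/2}\Big(r+\sum_{k\ge0}2^{9/8-7b_k/32}\Big)=C2^{-d/2}.
\]

Suppose that, at time $t$, the index $d$ is not spoiled and none of the indices $d+2^iD$, $1\le i\le r$, is bad. These events have frequency at least $1-(30+r)\beta$. On them, $|\mu_t^k-M_t|\le A2^{(d+b_{k+1})/2}$ for $k\le m$. For every $k<m+r$, both $\mu_t^k$ and $\mu_t^{k+1}$ are therefore within $y_k/2$ of $M_t$. No truncation takes place, and $\varrho_t=M_{t(d)}-M_{t(j)}$. Since $J_0=\{d\}$, neither $d$ nor $j$ is bad. Hence $G_t$ occurs.
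\end{proof}

\begin{theorem}\label{th:lp}
Let $1<p<2$. Every error sequence with $E|\epsilon_0|^p<\infty$ and $E\epsilon_0^2=\infty$ satisfies
\[
\pi(\epsilon)\ge\Big(31+\log_2\frac p{p-1}\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
Put $q=p/(p-1)$ and $r=\lceil\log_2q\rceil$. If the bound fails, choose $\beta$ with $\pi(\epsilon)<\beta<1/(30+r)$ and apply Lemma~\ref{lem:chain}. By \eqref{vBE}, the speed of $M_{t(j)}$ is
\[
2^{-j}E|M_{2^j}|\le(2E|\epsilon_0|^p)^{1/p}\,2^{-j/q},
\]
and $j/q\ge D>d/2$. So $\mu_t=M_{t(j)}+\varrho_t$ has speed $O(2^{-d/2})$, uniformly in $D$. It is within $y=A2^{d/2}$ of $M_t$ with frequency at least $1-(30+r)\beta>0$. As $D$ is arbitrary, Lemma~\ref{lem:track} gives $E\epsilon_0^2<\infty$, a contradiction.
\end{proof}

\subsection{A Lower Bound Under Strong Mixing}

With only a first moment there is no rate in \eqref{maxerg}, and we have to start from arbitrarily coarse scales. Mixing allows us to control all of them at once.

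\begin{theorem}\label{th:mix}
Every $\alpha$-mixing error sequence with $E\epsilon_0^2=\infty$ satisfies $\pi(\epsilon)\ge1/34$.
\end{theorem}

\begin{proof}
Suppose that $\pi(\epsilon)<\beta<1/34$. Take $A$ and $b_k$ from the proof of Lemma~\ref{lem:chain}, and put $w_k=2^{3b_{k+1}/5}$.

\emph{Step 1: scales at which past and future agree.} For fixed $k$ define the unit vectors $e(x)=w_k^{-1/2}\eins_{[x,x+w_k]}$ in $L_2(\R)$. They satisfy
\[
\langle e(x),e(x')\rangle=(1-|x-x'|/w_k)^+.
\]
For an integer interval $J$ let $e_J$ be the average of $e(M_s)$ over $s\in J$. By stationarity, $E\|e_J\|^2$ depends only on $|J|$. Denote its value for $|J|=2^i$ by $f_i\in[0,1]$. The parallelogram law gives
\[
E\|e_{(-2^i,0]}-e_{(0,2^i]}\|^2=4(f_i-f_{i+1}).
\]
Summing over $i\in[b_k,b_{k+1})$, we find an index $i_k$ in this range for which the left side is at most $4/(b_{k+1}-b_k)$. Put $N_k=2^{i_k}$ and, for $n\ge1$,
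\[
Z_k=\langle e(M_0),e_{(-N_k,0]}\rangle,\qquad Z_k^{(n)}=\langle e(M_n),e_{(n,n+N_k]}\rangle.
\]
Both variables take values in $[0,1]$. The first is $\calF_0$-measurable, and the second is a function of $\{\epsilon_i:i>n\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{agree}
E|Z_k-Z_k^{(n)}|\le\Big(\frac{2E|M_n|}{w_k}\Big)^{1/2}+\frac2{(b_{k+1}-b_k)^{1/2}}+\frac{2n}{N_k}.
\end{equation}
For each $n$, the right side is summable in $k$.

\emph{Step 2: all large scales are good simultaneously.} For a threshold $\vartheta$ put $F_k=\{Z_k<\vartheta\}$ and $F_k^{(n)}=\{Z_k^{(n)}<\vartheta\}$. The integral of $P(F_k\triangle F_k^{(n)})$ over $\vartheta\in[0,1]$ is the left side of \eqref{agree}. We can therefore fix $\vartheta\in(3/4,7/8)$ such that $\sum_kP(F_k\triangle F_k^{(n)})<\infty$ for every $n$. Let $p_{k,l}=P(F_k\cup\dots\cup F_l)$. Comparing this union with $F_k^{(n)}\cup\dots\cup F_l^{(n)}$ gives
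\[
p_{k,l}(1-p_{k,l})\le\alpha(n)+2\sum_{i\ge k}P(F_i\triangle F_i^{(n)}).
\]
Letting first $k\to\infty$ and then $n\to\infty$ shows that $\sup_{l\ge k}p_{k,l}(1-p_{k,l})\to0$. On the other hand, for large $k$,
\[
P(F_k)\le8E(1-Z_k)\le8\big(\beta+A\sqrt{N_k}/w_k\big)\le1/4.
\]
Thus $l\mapsto p_{k,l}$ starts at most at $1/4$ and increases in steps of at most $1/4$. It cannot pass from a small neighborhood of $0$ to a small neighborhood of $1$. Consequently,
\begin{equation}\label{allgood}
P\Big(\bigcup_{i\ge k}F_i\Big)\to0,\qquad k\to\infty.
\end{equation}

\emph{Step 3: following the partial sums.} For $k\ge2$ let $\nu_t^k$ be the median of $M_s$ over $s\in(t'-N_k,t']$, where $t'=t(i_k-2)$. This sequence is adapted and integrable, and it has mesh $N_k/4$. By \eqref{maxerg},
\begin{equation}\label{topspeed}
v(\nu^k)\le\frac8{N_k}E\max_{0\le n\le2N_k}|M_n|\to0.
\end{equation}
Let $F_{k,t}$ be the event $F_k$ shifted to time $t$. Outside $F_{k,t}$, more than three quarters of the values $M_s$, $s\in(t-N_k,t]$, are within $w_k$ of $M_t$. Since $t-t'<N_k/4$, we then have $|\nu_t^k-M_t|\le w_k$.

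Apply Lemma~\ref{lem:chain} with $r=4$, so that $j=d+16D$. Let $k_0$ be the first index with $b_{k_0}\ge16D$. By \eqref{bk}, $b_{k_0+1}\le25D+1$, and hence
\[
y_*:=A2^{j/2}+w_{k_0}\le(A+2)2^{15D}.
\]
Using \eqref{topspeed}, choose $l>k_0$ with $v(\nu^l)\le2^{-D}$, and put
\[
\mu_t=\nu_t^l+\sum_{k=k_0}^{l-1}[\nu_t^k-\nu_t^{k+1}]_{2w_{k+1}}+[M_{t(j)}-\nu_t^{k_0}]_{y_*}+\varrho_t.
\]
The $k$th summand has mesh $2^{b_k-2}$. By \eqref{clip} and \eqref{bk}, its speed is at most $2^{6-b_k/16}$, and these bounds sum to $O(2^{-D})$. The next term has mesh $2^{16D-2}$ and speed $O(2^{-D})$. Thus $v(\mu)=O(2^{-d/2})$, uniformly in $D$.

On $G_t\setminus\bigcup_{k\ge k_0}F_{k,t}$ none of the displayed truncations takes place. There $\mu_t=M_{t(j)}+\varrho_t$, and so $|M_t-\mu_t|\le A2^{d/2}$. By \eqref{allgood}, these events have frequency at least $(1-34\beta)/2$ for large $D$. Lemma~\ref{lem:track} gives $E\epsilon_0^2<\infty$, a contradiction.
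\end{proof}

Combining the three theorems with Billingsley's invariance principle yields the converse and its consequence for cross-validation.

\begin{corollary}\label{cor:converse}
Let $\{\epsilon_t\}$ be an error sequence which is not a.s.\ zero. Assume that it is $\alpha$-mixing, or that $E|\epsilon_0|^p<\infty$ for some $p>1$. Then the following are equivalent:
\begin{itemize}
\item[(a)] $\{M_n/\sqrt n\}$ is tight;
\item[(b)] $E\epsilon_0^2<\infty$;
\item[(c)] the invariance principle \eqref{IP} holds.
\end{itemize}
Under \eqref{model} and \eqref{kernel}, each of them implies $TC_{T,s}(T/\xi)\Rightarrow\calC_\xi(s)$, jointly in $\xi\in\Xi$.
\end{corollary}

\section{COUNTEREXAMPLES AND SHARPNESS OF THE LOWER BOUND}\label{sec:examples}

We shall now show that the exponent in Corollary~\ref{cor:converse} cannot be lowered to $1+o(1)$, and that Theorem~\ref{th:lp} is asymptotically exact.

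The idea is as follows. The martingale is the change in the total balance of infinitely many accounts. From time to time an account is emptied, and its content is staked on a fair lottery. The prize is won with probability $1/u$ and is credited to the next account. That account does not move during periods much shorter than $u$. It is itself emptied often enough for its balance to stay roughly of size $u$, which is negligible against $\sqrt T$ once $T$ is much larger than $u^2$. So it is visible only when $\log\log T$ lies in an interval of length about $\log2$. We place these intervals far apart, at random positions.

\subsection{The Construction}

Fix $\kappa\in(0,1/10]$ and a continuously differentiable function $\lambda$ on $[0,\infty)$ such that
\begin{equation}\label{lambda}
\lambda(0)=0,\qquad\lambda'\text{ is nondecreasing},\qquad\lambda'\ge\log(40/\kappa).
\end{equation}
Put $U(z)=\exp(e^{\lambda(z)})$.

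\emph{The environment.} Let $\omega_i(t)$, $i\ge1$, be independent stationary processes with uniform marginals on $[0,1]$. At each time, $\omega_i$ is replaced by a fresh uniform variable with probability $p_i>0$, and otherwise it is unchanged. With $\tau(x)=\min\{1,(2-2|x|)^+\}$, define for the levels $g=1,2,\dots$
\[
\theta_g(t)=\sum_{i\ge1}\tau(\sqrt g-i)\,\omega_i(t),\qquad u_g(t)=U(g+\theta_g(t)).
\]
At most two coefficients in the sum are nonzero, and at least one equals $1$. Since $\tau$ is Lipschitz with constant $2$,
\begin{equation}\label{theta}
0\le\theta_g(t)\le2,\qquad|\theta_{g+1}(t)-\theta_g(t)|\le3/\sqrt g,\qquad\theta_g(t)\bmod1\text{ is uniform}.
\end{equation}
In particular $U(g)\le u_g(t)\le U(g+2)$. By \eqref{lambda} and \eqref{theta}, for all $g$ beyond a deterministic level and all $t$,
\begin{equation}\label{separate}
u_{g-1}(t)\le u_g(t)^{\kappa/20}.
\end{equation}
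Each $\omega_i$ affects only finitely many levels. We can therefore choose the $p_i$ so small that
\begin{equation}\label{frozen}
P(u_g(t+1)\ne u_g(t))\le U(g+3)^{-g-2},\qquad g\ge1.
\end{equation}

\emph{The accounts.} Let $\zeta_t$ be symmetric signs, and let $V_t^g,\widetilde V_t^g$ be uniform on $[0,1]$. All are independent of each other and of the environment. Define the lottery factors and the emptying indicators by
\begin{align*}
W_t^g&=u_g(t)\,\eins\{V_t^g\le1/u_g(t)\},\\
R_t^g&=\eins\{\widetilde V_t^g\le u_g(t)^{-1-\kappa}\ \text{ or }\ u_g(t+1)\ne u_g(t)\}.
\end{align*}
Starting from $a_t^0=\zeta_t$, define recursively for $g\ge1$
\begin{equation}\label{accounts}
Z_t^g=\sum_{s\le t}W_s^ga_s^{g-1}\prod_{s\le i<t}(1-R_i^g),\qquad
a_t^g=R_t^gZ_t^g,\qquad X_t^g=Z_t^g-a_t^g.
\end{equation}
The sum is finite a.s., because $R_i^g=1$ for infinitely many negative $i$. We have $Z_t^g=X_{t-1}^g+W_t^ga_t^{g-1}$. So $a_t^g$ is the amount withdrawn from account $g$, and $X_t^g$ is the balance that remains. Finally, put
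\[
d_t^g=(W_t^{g+1}-1)a_t^g\quad(g\ge0),\qquad\eta_t=\zeta_t+\sum_{g\ge0}d_t^g.
\]
By the Borel--Cantelli lemma, for each $t$ only finitely many $R_t^g$ are nonzero, so this sum is finite a.s. Since $X_t^g-X_{t-1}^g=d_t^{g-1}+a_t^{g-1}-a_t^g$, we obtain
\begin{equation}\label{telescope}
\sum_{s=1}^t\eta_s=\sum_{g\ge1}(X_t^g-X_0^g).
\end{equation}

\subsection{Moments and Growth}

We write $P_*$, $E_*$ and $\|\cdot\|_{r,*}$ for probability, expectation and $L_r$-norm given the whole environment. Constants are deterministic and may depend on $\kappa$ and $\lambda$.

\begin{lemma}\label{lem:moments}
The sequence $\{\eta_t\}$ is an error sequence which is not a.s.\ zero. For every $r\ge1$,
\begin{equation}\label{Zbound}
\|Z_t^g\|_{r,*}\le C_r\,u_g(t)^{1+2\kappa}.
\end{equation}
Further, $\eta_0=\eta'+\sum_{g\ge1}\Delta_g$, where $\eta'\in L_2$, only finitely many $\Delta_g$ are nonzero a.s., and
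\begin{equation}\label{Dbound}
E_*|\Delta_g|\le Cu_g(0)^{-\kappa/3},\qquad E_*\Delta_g^2\le Cu_{g+1}(0)^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u_g(t)$. Only times $s$ such that $u_g$ is constant on $[s,t]$ contribute to \eqref{accounts}. Suprema over $s$ below are taken over these times.

Let $N$ be the number of $s\le t$ with $W_s^g\prod_{s\le i<t}(1-R_i^g)\ne0$. Going backwards from $t-1$, each step stops the count with probability at least $u^{-1-\kappa}$, and otherwise adds one to it with probability $1/u$. Hence $P_*(N>n)\le(1-u^{-\kappa}/2)^n$, and $\|N\|_{r,*}\le c_ru^\kappa$. Given the environment, the variables $W^g,R^g$ are independent of the sequence $a^{g-1}$. Conditioning on them and applying Minkowski's inequality gives
\[
\|Z_t^g\|_{r,*}\le c_ru^{1+\kappa}\sup_s\|a_s^{g-1}\|_{r,*}.
\]
This proves \eqref{Zbound} for any finite number of levels, with a suitable $C_r$. If $g$ is large and \eqref{Zbound} holds at level $g-1$, then \eqref{separate} yields
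\begin{equation}\label{abound}
\sup_s\|a_s^{g-1}\|_{r,*}\le C_ru^{\kappa/10}.
\end{equation}
For large $g$ we also have $c_r\le u^{9\kappa/10}$. So \eqref{Zbound} holds at level $g$ with the same $C_r$, which completes the induction.

Given all variables except the signs, each $a_s^{g-1}$ is a finite linear combination of signs. By induction on the level, different times $s$ involve disjoint sets of signs. The terms of the sum in \eqref{accounts} are therefore orthogonal, and \eqref{abound} gives
\[
E_*(Z_t^g)^2\le\sum_{n\ge0}u\,(1-u^{-1-\kappa})^n\sup_sE_*(a_s^{g-1})^2\le Cu^{2+6\kappa/5}.
\]
The finitely many small levels are absorbed in $C$. Given the environment, $R_t^g$ is independent of $Z_t^g$, and $W_t^{g+1}$ is independent of $a_t^g$. Hence, on $\{u_g(t+1)=u_g(t)\}$,
\[
E_*|d_t^g|\le2E_*|a_t^g|\le Cu^{-1-\kappa}u^{1+3\kappa/5}\le Cu^{-\kappa/3}.
\]
In every environment, \eqref{Zbound} and \eqref{separate} give
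\[
E_*(d_t^g)^2\le u_{g+1}(t)E_*(Z_t^g)^2\le Cu_{g+1}(t)^2.
\]
Put $\Delta_g=d_0^g\,\eins\{u_g(1)=u_g(0)\}$. Then \eqref{Dbound} holds. By \eqref{frozen}, $E(d_0^g-\Delta_g)^2\le CU(g+3)^{-g}$. Since $\zeta_0+d_0^0$ is bounded, $\eta'=\eta_0-\sum_{g\ge1}\Delta_g$ belongs to $L_2$.

These bounds imply $\sum_gE|d_0^g|<\infty$. Consider the filtration generated by the whole environment and by the signs and uniform variables up to time $t$. Given its past and $a_t^g$, the variable $W_t^{g+1}$ has mean one. So each $d^g$, and hence $\eta$, is a martingale difference sequence for this filtration. The same then holds for the natural filtration of $\eta$. As a shift-equivariant function of an i.i.d.\ sequence, $\eta$ is stationary and ergodic.

Finally, the bounds in \eqref{frozen} sum to less than one, and $\prod_g(1-U(g)^{-1-\kappa})>0$. So with positive probability $W_0^1\ne0$ and $R_0^g=0$ for all $g$. On this event $\eta_0=W_0^1\zeta_0\ne0$.
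\end{proof}

\begin{lemma}\label{lem:growth}
Let $\lambda'(\infty)=\lim_{z\to\infty}\lambda'(z)\in(0,\infty]$. For every $b\in(0,1/2)$,
\[
\limsup_{T\to\infty}P\Big(\max_{1\le t\le T}\Big|\sum_{s=1}^t\eta_s\Big|>T^{b(1+3\kappa)}\Big)\le\frac{\log((1+\kappa)/b)}{\lambda'(\infty)}.
\]
\end{lemma}

\begin{proof}
Denote the right side by $w$. Let $F_T$ be the event that $u_g(0)\in[T^b,T^{1+\kappa}]$ for some $g$. It says that some $g+\theta_g(0)$ lies in the interval $U^{-1}([T^b,T^{1+\kappa}])$. This interval has length $w+o(1)$, and its left endpoint $z_T$ tends to infinity. Only levels within a bounded distance of $g_T=\trunc{z_T}$ can be involved. For these, \eqref{theta} gives $\theta_g(0)=\theta_{g_T}(0)+o(1)$, with a deterministic error bound. So $F_T$ forces $\theta_{g_T}(0)\bmod1$ into a fixed set of measure at most $w+o(1)$. Hence $P(F_T)\le w+o(1)$.

Let $G$ be the first level with $U(G+2)>T^b$. Then $G\to\infty$ as $T\to\infty$. By \eqref{frozen}, the probability that some $u_g$ with $g\ge G$ changes during $[0,T+1]$ is at most $(T+1)\sum_{g\ge G}T^{-b(g+2)}=o(1)$.

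Fix an environment in which there is no such change and $F_T$ fails. Every level is then either \emph{low}, meaning that $u_g(t)\le T^b$ on $[0,T]$, or \emph{high}, meaning that $u_g(t)=u_g(0)>T^{1+\kappa}$ on $[0,T+1]$.

For a high level, $X^g$ is constant on $[0,T]$ unless $W_t^g\ne0$ or $R_t^g=1$ for some $1\le t\le T$. This has conditional probability at most $2T/u_g(0)$. By \eqref{separate}, the sum of these bounds over the high levels is $O(T^{-\kappa})$.

There are $O(\log\log T)$ low levels. For each of them, $|X_t^g|\le|Z_t^g|$ and \eqref{Zbound} give
\[
P_*\Big(\max_{0\le t\le T}|X_t^g|>T^{b(1+5\kappa/2)}\Big)\le(T+1)C_r^r\,T^{-rb\kappa/2}.
\]
This is $O(1/T)$ if $r\ge4/(b\kappa)$. By \eqref{telescope}, all partial sums up to time $T$ are therefore $O(T^{b(1+5\kappa/2)}\log\log T)$ with conditional probability $1-o(1)$, uniformly over the environments considered. The assertion follows.
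\end{proof}

\subsection{The Examples}

\begin{theorem}\label{th:example}
Let $\sigma>0$, and let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\log\psi(x)/\log x\to0$ as $x\to\infty$. There are an error sequence $\{\epsilon_t\}$ and i.i.d.\ $N(0,\sigma^2)$ variables $\{\chi_t\}$ such that
\[
E|\epsilon_0|\psi(|\epsilon_0|)<\infty,\qquad E\epsilon_0^2=\infty,
\]
and
\begin{equation}\label{approx}
\max_{1\le t\le T}\Big|M_t-\sum_{s=1}^t\chi_s\Big|=o_P(T^c)\qquad\text{for every }c>0.
\end{equation}
In particular, $\{\epsilon_t\}$ satisfies the invariance principle \eqref{IP}.
\end{theorem}

\begin{proof}
Take $\kappa=1/10$. Choose $\lambda$ as in \eqref{lambda}, with $\lambda'$ tending to infinity so slowly that
\[
e^{3\lambda'(g+3)}\sup_{x\ge e^g}\frac{\log\psi(x)}{\log x}\to0,\qquad g\to\infty.
\]
Since $\log U(g+3)\le e^{3\lambda'(g+3)}\log U(g)$, this gives
\begin{equation}\label{slow}
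\psi(U(g+3)^6)=U(g)^{o(1)}.
\end{equation}
Let $\{\chi_t\}$ be independent of the construction, and put $\epsilon_t=\eta_t+\chi_t$. This is again a martingale difference sequence and a shift-equivariant function of an i.i.d.\ sequence. Hence it is an error sequence.

As $\lambda'(\infty)=\infty$, Lemma~\ref{lem:growth} gives \eqref{approx}, and Donsker's theorem gives \eqref{IP}. If $\eta_0$ were in $L_2$, the nonzero error sequence $\{\eta_t\}$ would satisfy a nondegenerate central limit theorem. This contradicts \eqref{approx}. So $E\eta_0^2=\infty$, and $E\epsilon_0^2=\infty$.

It remains to check the moment condition. Put $\Psi(x)=x\psi(x)$. The variable $\epsilon_0$ is a convex combination of $2(\eta'+\chi_0)$ and the variables $2^{g+1}\Delta_g$, $g\ge1$. Since $\Psi$ is nondecreasing,
\[
\Psi(|\epsilon_0|)\le\Psi(2|\eta'+\chi_0|)+\sum_{g\ge1}\Psi(2^{g+1}|\Delta_g|).
\]
The first term is integrable, because $\eta'+\chi_0\in L_2$. For $z\ge1$ we have $\psi(z)\le C\sqrt z$, and so $\Psi(x)\le\psi(z)x+Cz^{-1/2}x^2$ for all $x\ge0$. Taking $z=U(g+3)^6$ and using \eqref{Dbound} and \eqref{slow}, we get
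\[
E\Psi(2^{g+1}|\Delta_g|)\le C4^g\big(U(g)^{-\kappa/3+o(1)}+U(g+3)^{-1}\big).
\]
This is summable, as $U$ grows at least doubly exponentially.
\end{proof}

Together with Theorem~\ref{th:cv}, this shows that the invariance principle alone does not suffice for sequential cross-validation.

\begin{corollary}
Assume \eqref{model} and \eqref{kernel}, with the errors of Theorem~\ref{th:example}. For every $\delta$, every $\xi\in\Xi$ and every $s\in(s_0,1]$, we have $TC_{T,s}(T/\xi)\to\infty$ in probability. If $K$ is strictly decreasing and $|\Xi|\ge2$, then $\xi_T^*(s)\to\min\Xi$ in probability, and $\xi_T^*(s)$ does not converge in distribution to the smallest minimizer of $\xi\mapsto\calC_\xi(s)$.
\end{corollary}

A linear function $\lambda$ gives the examples that match Theorem~\ref{th:lp}.

\begin{theorem}\label{th:sharp}
For $1<p<2$ let $\pi_p$ be the infimum of $\pi(\epsilon)$ over all error sequences with $E|\epsilon_0|^p<\infty$ and $E\epsilon_0^2=\infty$. Then
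\[
\lim_{p\downarrow1}\ \pi_p\,\log_2\frac1{p-1}=1.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:lp} shows that the lower limit is at least $1$. For the upper limit, fix $\kappa\in(0,1/10]$ and put
\[
\rho=\frac\kappa{48(p-1)},\qquad\lambda(z)=z\log\rho.
\]
Let $p\le3/2$ be so close to $1$ that $\rho\ge40/\kappa$. Then \eqref{lambda} holds. By \eqref{theta}, $u_{g+1}(0)\le u_g(0)^{2\rho}$ for all large $g$. For these $g$, H\"older's inequality and \eqref{Dbound} give
\[
E_*|\Delta_g|^p\le(E_*|\Delta_g|)^{2-p}(E_*\Delta_g^2)^{p-1}\le Cu_g(0)^{-\kappa/6+4\rho(p-1)}\le CU(g)^{-\kappa/12}.
\]
By Minkowski's inequality, $\eta_0\in L_p$.

Apply Lemma~\ref{lem:growth} with $b=1/(2+8\kappa)$. Then $c=b(1+3\kappa)<1/2$, and
\[
\limsup_{T\to\infty}P\Big(\Big|\sum_{s=1}^T\eta_s\Big|>T^c\Big)\le w:=\frac{\log_2\big(2(1+\kappa)(1+4\kappa)\big)}{\log_2\rho}<1.
\]
If $\eta_0$ were in $L_2$, the central limit theorem would make these probabilities tend to one. Thus $E\eta_0^2=\infty$, and $\pi_p\le\pi(\eta)\le w$. It follows that
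\[
\limsup_{p\downarrow1}\ \pi_p\log_2\frac1{p-1}\le\log_2\big(2(1+\kappa)(1+4\kappa)\big).
\]
Letting $\kappa\downarrow0$ completes the proof.
\end{proof}

\begin{remark}
We close with three comments on the scope of these results.
\begin{itemize}
\item[(i)] The errors of Theorem~\ref{th:example} are a function of an i.i.d.\ sequence, so they are mixing in the sense of ergodic theory. This weaker property therefore cannot replace $\alpha$-mixing in Theorem~\ref{th:mix}.
\item[(ii)] The effect is not confined to cross-validation. We have
\[
\frac1T\sum_{t=1}^TM_{t-1}\epsilon_t=\frac1{2T}\Big(M_T^2-\sum_{t=1}^T\epsilon_t^2\Big).
\]
Under \eqref{IP} and either hypothesis of Corollary~\ref{cor:converse}, this discrete It\^o integral converges weakly to $\sigma^2\int_0^1B\,dB$. For the errors of Theorem~\ref{th:example} it tends to $-\infty$ in probability, despite the close Gaussian approximation \eqref{approx}.
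\item[(iii)] We have not optimized the constants $31$ and $34$, and we do not determine $\pi_p$ for fixed $p$.
\end{itemize}
\end{remark}

\section*{REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society} 12: 788--792.
\item Billingsley, P. (1968). \emph{Convergence of Probability Measures}. New York: Wiley.
\item Burkholder, D. L. (1966). Martingale transforms. \emph{Annals of Mathematical Statistics} 37: 1494--1504.
\item Durieu, O. and Voln\'y, D. (2008). Comparison between criteria leading to the weak invariance principle. arXiv:0805.3450.
\item Esseen, C.-G. and Janson, S. (1985). On moment conditions for normed sums of independent variables and martingale differences. \emph{Stochastic Processes and Their Applications} 19: 173--182.
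\item G\"anssler, P. and H\"ausler, E. (1979). Remarks on the functional central limit theorem for martingales. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 50: 237--243.
\item Ibragimov, I. A. (1963). A central limit theorem for a class of dependent random variables. \emph{Theory of Probability and Its Applications} 8: 83--89.
\item Jakubowski, A., M\'emin, J. and Pag\`es, G. (1989). Convergence en loi des suites d'int\'egrales stochastiques sur l'espace $D^1$ de Skorokhod. \emph{Probability Theory and Related Fields} 81: 111--137.
\item Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Annals of Probability} 19: 1035--1070.
\item Phillips, P. C. B. (1987). Time series regression with a unit root. \emph{Econometrica} 55: 277--301.
\item Rootz\'en, H. (1977). On the functional central limit theorem for martingales. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 38: 199--210.
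\item S{\o}jmark, A. and Wunderlich, F. (2023). Weak convergence of stochastic integrals on Skorokhod space in Skorokhod's $J_1$ and $M_1$ topologies. arXiv:2309.12197.
\item Steland, A. (2010). Sequential data-adaptive bandwidth selection by cross-validation for nonparametric prediction. arXiv:1010.6202.
\item Steland, A. (2012). Sequential cross-validated bandwidth selection under dependence and Anscombe-type extensions to random time horizons. arXiv:1205.6741.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36: 299--303.
\end{list}
}

\end{document}
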